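# The Learning Exponent of Quantified Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a basis of relations over a finite domain, and consider the relations in $n$ variables that can be defined from it with conjunction, constants and quantifiers. The Generating Set Algorithm of Dalmau and Jeavons learns all of them, with a worst-case number of queries that is known to be either polynomial or exponential in $n$. We ask which numbers can be the base of the exponential. We prove that every lower semicomputable real $\gamma\ge 2$ occurs for some finite basis. For that basis the number of queries of the algorithm, the number of queries of an optimal learner, and the logarithm of the number of definable relations are all $(\gamma+o(1))^n$. Thus the base can be $1+\sqrt2$, or $\pi$, or a noncomputable number. No algorithm approximates it within a constant factor. When infinite bases are allowed, the possible values are exactly $1$ and the reals $\gamma\ge2$.

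## 1 Introduction

Dalmau and Jeavons [9] showed that the learnability of quantified formulas over a finite basis is governed by the polymorphisms of the basis. Their positive results all come from one procedure, the Generating Set (**GS**) Algorithm, which always proposes the least concept containing the counterexamples received so far. This procedure is correct for every basis. Its cost is the length of what they call an *additive sequence*, and they identified two families of bases for which this length is polynomial in the number $n$ of variables.

The polynomial case is now understood. After an extension by Bulatov, Chen and Dalmau [6], it was characterized by the presence of an edge polymorphism [3, 11]. This condition is decidable for finite bases [2], and Chen and Valeriote [8] proved that all other finite bases are hard to learn under cryptographic assumptions. For bases without an edge polymorphism, the cube term blockers of Marković, Maróti and McKenzie [15] give additive sequences of length $2^{n-o(n)}$. The closely related problem of counting the definable relations was studied in [7, 3].

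These results place the cost of algorithm **GS** on a hard basis over a domain $D$ between roughly $2^n$ and $|D|^n$. On the Boolean domain the two bounds agree. For larger domains, to our knowledge, it has not been asked what lies between them. We call the base of the exponential the *learning exponent*. The obvious examples suggest that it is an integer, which counts the values of a variable that formulas can tell apart.

We show that this is far from true. Every real $\gamma\ge2$ that is the limit of a computable increasing sequence of rationals is the learning exponent of a finite basis. It is undecidable whether the exponent of a finite basis is an integer, and the exponent cannot be approximated within any constant factor. For arbitrary bases we determine the set of exponents completely. These results hold for optimal learners as well as for **GS**, and need no cryptographic assumption.

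The proof has two parts. First we associate a basis with every Datalog program. If the program produces at best $\rho$ outputs per input fact, then the basis has exponent $1+2^\rho$. Then we construct programs with any prescribed lower semicomputable $\rho$. The difficulty is that $\rho$ is a supremum over all databases, and a program without negation cannot check that its database is well formed. A few false facts might corrupt a long computation. We therefore give a way of running a counter machine in which each false fact gains only a bounded number of outputs, however long the machine runs.

Some ingredients have precedents. Our element $\bot$ resembles the point that Kearnes, Kiss and Szendrei [12] adjoin to a partial algebra in their study of generating sets of powers. The idea of letting a machine control the density of marked sites, each of which carries a free bit, comes from Hochman and Meyerovitch [10]. The undecidability of the value of a subgroup test [4, 5] also concerns an optimum over finite actions of a free group. We do not use that theorem. Our tests are recursive rather than local, and this permits an elementary argument.

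Section 2 fixes notation. Section 3 defines the learning exponent and states the main theorems. Section 4 turns programs into bases. Section 5 develops the simulation of counters, and Section 6 uses it to construct programs. Section 7 completes the proofs.

## 2 Quantified Formulas and Additive Sequences

Let $D$ be a finite set with at least two elements. A *basis* is a set $\Gamma$ of relations over $D$. As in [9], $\exists\forall\text{-Form}_C(\Gamma)$ denotes the set of formulas built from the relations of $\Gamma$, applied to variables and constants, by conjunction and both quantifiers. Those without constants and universal quantifiers form $\exists\text{-Form}(\Gamma)$.

Let $\mathcal C^n_\Gamma$ be the set of subsets of $D^n$ defined by formulas of $\exists\forall\text{-Form}_C(\Gamma\cup\{=\})$ with free variables among $x_1,\dots,x_n$. We call them *concepts*. They are exactly the $n$-ary relations closed under all idempotent polymorphisms of $\Gamma$ [9, Theorem 8]. Here a *polymorphism* is an operation $g$ on $D$ which, applied coordinatewise, preserves each relation of $\Gamma$. It is *idempotent* if $g(d,\dots,d)=d$ for all $d$.

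The least concept containing $H\subseteq D^n$ is denoted by $\langle H\rangle$.

**Definition 1** [9] A sequence $t_0,\dots,t_m$ in $D^n$ is *additive* if $t_i\notin\langle\{t_0,\dots,t_{i-1}\}\rangle$ for $1\le i\le m$.

Subsequences of additive sequences are additive. We write $\mathrm{add}_\Gamma(n)$ for the largest number of terms in an additive sequence in $D^n$.

A set $X\subseteq D^n$ is *shattered* if each of its subsets is the intersection of $X$ with a concept. Since concepts are closed under intersection, it suffices that for each $x\in X$ some concept contains $X\setminus\{x\}$ and omits $x$. The largest size of a shattered set is the VC dimension, $\mathrm{vc}_\Gamma(n)$. Clearly $\mathrm{vc}_\Gamma(n)\le\mathrm{add}_\Gamma(n)$.

## 3 The Learning Exponent

A learner has to identify an unknown concept in $\mathcal C_\Gamma^n$. A *membership query* asks whether a tuple belongs to it. An *equivalence query* proposes a subset of $D^n$, and is answered by "yes" or by a counterexample. Algorithm **GS** starts with $H=\emptyset$, proposes $\langle H\rangle$, and adds each counterexample to $H$. Following Section 4 of [9], we count queries as a function of $n$ alone, with no bound on the length of the target formula.

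**Definition 2** A basis $\Gamma$ has *learning exponent* $\gamma$ if $\mathrm{add}_\Gamma(n)^{1/n}$ and $\mathrm{vc}_\Gamma(n)^{1/n}$ both converge to $\gamma$.

**Lemma 1** *If $\Gamma$ has learning exponent $\gamma$, then each of the following is $(\gamma+o(1))^n$:*

1. *the worst-case number of queries of algorithm* **GS**;
2. *the least worst-case number of membership and equivalence queries of any learner;*
3. $\log_2|\mathcal C^n_\Gamma|$.

**Proof.** The counterexamples received by **GS** form an additive sequence, so it asks at most $\mathrm{add}_\Gamma(n)+1$ queries. By a theorem of Maass and Turán [13], learning a class of VC dimension $d$ with membership and arbitrary equivalence queries takes $\Omega(d)$ queries. This proves items 1 and 2. Every concept is generated by an additive sequence, so
$$2^{\mathrm{vc}_\Gamma(n)}\le|\mathcal C^n_\Gamma|\le(|D|^n+1)^{\mathrm{add}_\Gamma(n)},$$
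which proves item 3. ∎

In these terms, the known dichotomy reads as follows.

**Theorem 1** [3, 11, 15] *For every basis $\Gamma$, either $\mathrm{add}_\Gamma(n)$ is bounded by a polynomial, or $\mathrm{vc}_\Gamma(n)\ge\binom n{\lfloor n/2\rfloor}$ for all $n\ge2$.*

The first case holds when $\Gamma$ has an edge polymorphism [3, 11]. Otherwise, by [3, 15], there are sets $\emptyset\ne U\subsetneq V\subseteq D$ such that $V^m\setminus(V\setminus U)^m$ is a concept for all $m$. For $u\in U$ and $v\in V\setminus U$, these concepts shatter the tuples in $\{u,v\}^n$ with exactly $\lfloor n/2\rfloor$ entries $v$.

So no exponent lies strictly between $1$ and $2$. We can now state our results. A real number is *lower semicomputable* if the set of rationals below it is recursively enumerable.

**Theorem 2** *(Realization Theorem)*

1. *Every lower semicomputable real $\gamma\ge2$ is the learning exponent of a finite basis.*
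2. *The learning exponents of arbitrary bases over finite domains are exactly $1$ and the reals $\gamma\ge2$.*

**Theorem 3** *Suppose we are given a finite basis, with the promise that it has a learning exponent $\gamma$.*

1. *It is undecidable whether $\gamma=3$, even if it is also promised that $3\le\gamma<4$.*
2. *There is no constant factor within which an algorithm can approximate $\gamma$.*

The lower bounds in our constructions use only $\exists\text{-Form}(\Gamma)$. Hence the bases we construct keep their exponents if constants, equality or universal quantifiers are disallowed.

## 4 From Programs to Bases

### 4.1 Some Datalog Preliminaries

**Definition 3** A *program* $P$ consists of finitely many predicates of positive arity, together with a set of rules of the forms
$$A_0\leftarrow A_1,\dots,A_r\qquad\text{and}\qquad \mathrm{out}(y)\leftarrow A_1,\dots,A_r .$$
Each $A_i$ is a predicate applied to variables, and every variable on the left must occur on the right. The symbol $\mathrm{out}$ is not a predicate. We call the two forms *ordinary rules* and *output rules*. The program is *finite* if it has finitely many rules.

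A *fact* is a predicate applied to arbitrary objects, called *elements*. A *database* $B$ is a finite set of facts. It may use any predicate, including those on the left of rules. The *derivable* facts are obtained by closing $B$ under the ordinary rules. The set of elements that the output rules then produce is $\mathrm{out}(B)$.

Let $f_P(n)$ be the maximum of $|\mathrm{out}(B)|$ over databases with at most $n$ facts. This function is $O(n)$, and disjoint unions show that it is superadditive. Hence the *rate*
$$\rho(P)=\lim_n f_P(n)/n=\sup_n f_P(n)/n$$
exists. If $P$ is finite, then $f_P$ is computable, so $\rho(P)$ is lower semicomputable.

It will be convenient in Section 6 to allow several output symbols $\mathrm{out}_1,\dots,\mathrm{out}_w$, and to count $\sum_j|\mathrm{out}_j(B)|$ in the definition of the rate.

**Lemma 2** *Let $P$ be a program with one or several output symbols, and let $q>0$ be rational. Then some program with one output symbol has rate $q\rho(P)$. If $P$ is finite, this program is finite and can be computed from $P$ and $q$.*

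**Proof.** To multiply the rate by an integer, repeat each output symbol that many times.

To pass from $w$ output symbols to one, replace each variable $y$ by a tuple $(y_1,\dots,y_w)$, and replace $\mathrm{out}_j(y)$ by $\mathrm{out}(y_j)$. A database for the new program can be read as a database for the old one whose elements are $w$-tuples, so the rate does not increase. Replacing each element $c$ of an old database by $((c,1),\dots,(c,w))$ shows that it does not decrease.

To divide the rate by $m$, take $m$ disjoint copies of the predicates and ordinary rules. For each choice of one output rule per copy, form an output rule by joining their right sides, with only the output variable shared. A database splits into parts $B_1,\dots,B_m$, and its output is $\bigcap_j\mathrm{out}(B_j)$. So the new maximum is $f_P(\lfloor n/m\rfloor)$. ∎

### 4.2 Programs as Bases

Let $F$ be the finite set of facts of $P$ with all arguments in $\{0,1\}$, and let $D=F\cup\{\bot,\top\}$.

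**Definition 4** The basis $\Gamma_P$ over $D$ consists of the unary relation $Z=\{\bot\}$ and the relations below. Each of these has *inputs* $z_1,\dots,z_r$ and a *result* $z_0$. It holds if some input is $\bot$, or if the stated condition is satisfied.

a. For each ordinary rule $\pi$, the relation $R_\pi$. Condition: some assignment $\sigma$ of bits to the variables of $\pi$ has $z_i=\sigma(A_i)$ for $0\le i\le r$.

b. For each output rule $\pi$ and each bit $b$, the relation $R_{\pi,b}$. Condition: some such $\sigma$ has $z_i=\sigma(A_i)$ for $1\le i\le r$, and if $\sigma(y)=b$ then $z_0=\top$.

c. The relation $\mathrm{Copy}(z_1,z_2;z_0)$. Condition: $z_1,z_2\in F$ and $z_0=z_1$.

d. The relation $\mathrm{And}(z_1,z_2;z_0)$. Condition: $z_0=\top$.

Informally, a tuple stores a database in which each element carries a bit. A formula can run the program and read the bits of the output elements. It can only compare the other bits.

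**Theorem 4** *The basis $\Gamma_P$ has learning exponent $1+2^{\rho(P)}$.*

For example, the single rule $\mathrm{out}(y)\leftarrow p(y),q(y)$ has rate $1/2$. It gives a finite basis over six elements with exponent $1+\sqrt2$.

We prove the lower and upper bounds separately. Write $\Gamma=\Gamma_P$, $f=f_P$ and $\rho=\rho(P)$.

**Lemma 3** *For $1\le k\le n$, the formulas in $\exists\text{-Form}(\Gamma)$ shatter a set of $\binom nk2^{f(k)}$ tuples in $D^n$.*

**Proof.** Choose facts $\varphi_1,\dots,\varphi_k$, with repetitions allowed, that form a database $B$ with $f(k)$ outputs. Let $S=\{i_1<\dots<i_k\}$ be a set of coordinates. Let $\tau:\mathrm{out}(B)\to\{0,1\}$, extended by $0$ to the other elements. Define $t_{S,\tau}$ to have $\tau(\varphi_j)$ in coordinate $i_j$, and $\bot$ outside $S$. These tuples are distinct.

We construct a formula that rejects $t_{S,\tau}$ and accepts all the others. All its auxiliary variables are existentially quantified.

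1. For each $j$, let $y_{j,0}$ stand for $x_{i_j}$, and impose $\mathrm{Copy}(y_{j,h-1},x_{i_h};y_{j,h})$ for $h=1,\dots,k$. For each $\varphi\in B$, let $z_\varphi$ stand for one variable $y_{j,k}$ with $\varphi_j=\varphi$.
2. List the other derivable facts in an order of derivation. If $\varphi$ is obtained from $\psi_1,\dots,\psi_r$ by $\pi$, impose $R_\pi(z_{\psi_1},\dots,z_{\psi_r};z_\varphi)$.
3. For each $c\in\mathrm{out}(B)$, choose a rule $\pi$ and derivable facts $\psi_1,\dots,\psi_r$ that produce it. Impose $R_{\pi,\tau(c)}(z_{\psi_1},\dots,z_{\psi_r};z_c)$.
4. List the outputs as $c_1,\dots,c_m$, and let $u_0$ stand for $y_{1,k}$. Impose $\mathrm{And}(u_{h-1},z_{c_h};u_h)$ for $h=1,\dots,m$, and impose $Z(u_m)$.

Consider a tuple $t_{S',\tau'}$. If $S'\ne S$, then some $x_{i_h}$ is $\bot$. Each chain in item 1 can be satisfied with last value $\bot$, and all later variables can be $\bot$. So the tuple is accepted.

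If $S'=S$, items 1 and 2 force $z_\varphi=\tau'(\varphi)$, and these values satisfy them. Then $z_c$ must be $\top$ if $\tau'(c)=\tau(c)$, and may be $\bot$ otherwise. So $u_m$ can be $\bot$ exactly when $\tau'\ne\tau$. ∎

For the upper bound we need some notation. Append to every tuple $|D|$ further coordinates that list the members of $D$ in a fixed order. The *support* of a tuple is the set of coordinates where it is not $\bot$. Consider the following $O(n^2)$ statements about a tuple $t$:

- (S1) $t[i]=t[i']$.
- (S2) $t[i]\in F$.
- (S3) $t[i]$ is a fact with predicate $p$.
- (S4) The $j$th argument of $t[i]$ and the $j'$th argument of $t[i']$ exist and are equal.

The *type* of a nonempty set $H$ of tuples is the set of statements true of all its members. A coordinate $i$ is *uniform* if the type contains (S3) for $i$ and some $p$.

The statements (S4) in the type define an equivalence relation on the argument positions $(i,j)$ of the uniform coordinates. Take its classes as elements. Each uniform coordinate $i$ then gives a fact $\varphi_i$, and these facts form a database $B$ that depends only on the type. Every tuple $t$ satisfying the type determines an assignment $\sigma_t$ of bits to the elements, with $\sigma_t(\varphi_i)=t[i]$. Distinct elements are distinguished by $\sigma_t$ for some $t\in H$.

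**Lemma 4** *Suppose that $x$ and all members of $H$ have the same support, and that $x$ satisfies the type of $H$. Let*
$$H_0=\{t\in H:\sigma_t\text{ and }\sigma_x\text{ agree on }\mathrm{out}(B)\}.$$
*Suppose that $H_0\neq\emptyset$, and that $x[i]=\top$ whenever $t[i]=\top$ for all $t\in H_0$. Then $x\in\langle H\rangle$.*

**Proof.** We construct an idempotent polymorphism $g:D^H\to D$ that maps the tuples of $H$ to $x$. It has the following values on three kinds of vectors, and the value $\bot$ on all others.

- A *coordinate vector* is $(t[i])_{t\in H}$, with $i$ in the support. Its value is $x[i]$.
- A *fact vector* is $(\sigma_t(\varphi))_{t\in H}$, with $\varphi$ derivable from $B$. Its value is $\sigma_x(\varphi)$.
- A *signal* is a vector equal to $\top$ throughout $H_0$. Its value is $\top$.

These requirements are consistent. Equal coordinate vectors get equal values by (S1). A fact vector determines its fact, and is never a signal. If the vector of coordinate $i$ is a fact vector, then $i$ is uniform, the fact is $\varphi_i$, and $\sigma_x(\varphi_i)=x[i]$. If it is a signal, then $x[i]=\top$ by hypothesis.

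Thus $g$ maps $H$ to $x$. The appended coordinates show that $g$ is idempotent, so it preserves $Z$.

Now let $w_1,\dots,w_r,w_0\in D^H$ satisfy one of the other relations at every $t\in H$. We may assume that $g(w_i)\ne\bot$ for $1\le i\le r$. Then each input is of one of the three kinds, so it avoids $\bot$ on $H_0$. For $\mathrm{And}$ it follows that $w_0$ is a signal, as required.

For the remaining relations it follows that all inputs are facts on $H_0$, so no input is a signal. Hence the inputs avoid $\bot$ on all of $H$, and the condition of the relation holds at every $t\in H$.

For $\mathrm{Copy}$, this gives $w_0=w_1$. It also gives $g(w_1),g(w_2)\in F$, using (S2) for coordinate vectors.

For $R_\pi$ and $R_{\pi,b}$, each input $w_i$ has the predicate of $A_i$ throughout $H$. So it is the vector of a derivable fact $\psi_i$. If a variable occurs in two places among $A_1,\dots,A_r$, then the elements in the corresponding places of $\psi_1,\dots,\psi_r$ agree under every $\sigma_t$, and hence are equal. So there is a substitution $\theta$ with $\psi_i=\theta(A_i)$ for $1\le i\le r$.

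If $\pi$ is ordinary, then $w_0$ is the vector of the derivable fact $\theta(A_0)$, and $\sigma_x\circ\theta$ witnesses the condition for the values of $g$. If $\pi$ is an output rule, then $c=\theta(y)$ lies in $\mathrm{out}(B)$. When $\sigma_x(c)=b$, we have $\sigma_t(c)=b$ for all $t\in H_0$, so $w_0$ is a signal. Again $\sigma_x\circ\theta$ witnesses the condition. ∎

**Proof of Theorem 4.** Take an additive sequence, and keep only the terms with a given support. Say this support contains $k$ of the original $n$ coordinates. The types of the nonempty prefixes decrease, so there are $O(n^2)$ of them. Group the terms by the type of the prefix that they end.

The database of a group has at most $k+|D|$ facts, and hence at most $\rho(k+|D|)$ outputs. Divide each group into classes according to the restriction of $\sigma_t$ to these outputs.

Let $x$ be a term that is not first in its class, and let $H$ be the set of terms before it. Then $H$ has the type of the group, and $H_0$ contains the earlier members of the class. By Lemma 4, there is a coordinate where all those members are $\top$ and $x$ is not. So a class has at most $n+1$ members, and
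$$\mathrm{add}_\Gamma(n)\le O(n^3)\sum_k\binom nk2^{\rho k}=O\big(n^3(1+2^\rho)^n\big).$$

On the other hand, $f(k)\ge(\rho-\varepsilon)k-O(1)$ for every fixed $\varepsilon>0$. Choosing the best $k$ in Lemma 3 gives
$$\mathrm{vc}_\Gamma(n)=\Omega\big((1+2^{\rho-\varepsilon})^n/n\big).$$
The theorem follows. ∎

## 5 Counting with Pebbles

In this section we show how a program can simulate unbounded counters, using only the well-formed part of its database.

### 5.1 Two Kinds of Graphs

The *letters* are $a,b,c$ and their inverses. A word is *reduced* if no letter is next to its inverse. A *label* consists of one of $\kappa$ colours, together with a bit that says whether the vertex is *marked*. The constant $\kappa$ is fixed below.

A *graph* is a finite set of labelled vertices on which $a,b,c$ act as partial injections. We write $u\cdot w$ for the vertex reached from $u$ along the word $w$, when it is defined. The graph is *total* if $a,b,c$ are permutations.

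A *track* from a pair $(u,v)$ is a reduced word $s_1\cdots s_t$ such that, for $1\le i\le t$, the vertices $u\cdot s_1\cdots s_i$ and $v\cdot s_1\cdots s_i$ are defined and have the same colour.

**Definition 5** A graph is *thick* if at least three letters are defined at every vertex. A graph is *$L$-separated* if it is total, no nonempty reduced word of length at most $2L$ fixes a vertex, and no pair of distinct vertices has a track of length $L$.

The next proof combines Margulis' graphs of large girth [14] with a random colouring. Random colourings are used to destroy symmetries in a similar way in [1].

**Lemma 5** *There is a number $\kappa$ of colours for which $L$-separated graphs exist for every $L\ge1$.*

**Proof.** Let $a,b,c$ freely generate a subgroup of $SL_2(\mathbb Z)$. Let the integer $\Lambda\ge2$ bound the absolute row sums of these matrices and their inverses. A nonempty reduced word of length at most $2L$ gives a nonidentity matrix with entries of absolute value at most $\Lambda^{2L}$. This matrix is not the identity modulo $N=\Lambda^{4L}$. So no such word fixes a vertex of $V=SL_2(\mathbb Z/N)$ under right multiplication. Note that $|V|\le\Lambda^{16L}$.

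Colour $V$ uniformly at random. Fix $u\ne v$ and a reduced word $s_1\cdots s_L$, and join $u\cdot s_1\cdots s_i$ to $v\cdot s_1\cdots s_i$ for each $i$. These edges are not loops, and they cover at least $L$ vertices. So they contain a forest with at least $L/2$ edges, and the word is a track with probability at most $\kappa^{-L/2}$.

There are at most $(6\Lambda^{32})^L$ choices of $u$, $v$ and the word. Hence any $\kappa>36\Lambda^{64}$ will do. ∎

Fix such a $\kappa$, and an integer $C$ with $2^C>6\kappa$.

**Lemma 6** *Let $x$ be a vertex of a thick graph, and let $t\ge1$. There are distinct reduced words $w,w'$ of length $Ct$, both defined at $x$, such that $(x\cdot w,\,x\cdot w')$ has a track of length $t$.*

**Proof.** A reduced word defined at a vertex has at least two extensions of the same kind by one letter. So more than $(6\kappa)^t$ reduced words $w$ of length $Ct$ are defined at $x$. For each of them choose a reduced word of length $t$ defined at $x\cdot w$, and record its letters and the $t$ colours it reaches. Two of the records coincide. ∎

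The lemma allows $x\cdot w=x\cdot w'$. This is what lets counters grow without bound on a finite graph.

### 5.2 Pebble Games

**Definition 6** A *pebble game* has finitely many pebbles and finitely many states. Each state carries one of the following instructions:

1. Move a given pebble along a given letter, and go to a given state.
2. Put a given pebble on the vertex of another, and go to a given state.
3. Go to a state determined by the label under a given pebble.
4. Prover chooses the next state from a given nonempty list.
5. Refuter chooses the next state from a given nonempty list.
6. Prover wins.

One pebble, the *anchor*, never changes its vertex. A play *from $x$* begins in the initial state with all pebbles on $x$. Prover also wins if an undefined move is attempted. Refuter wins all infinite plays.

A *game with counters* has, in addition, finitely many counters, initially zero. An *increment* adds one to a counter. A *test* branches on whether a counter is zero, and subtracts one if it is not.

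**Lemma 7** *From a game with counters $G$ one can compute a pebble game $G^*$ with the following properties.*

1. *On a thick graph, if Refuter wins $G$ from $x$, then he wins $G^*$ from $x$.*
2. *On an $L$-separated graph, if Prover has a winning strategy for $G$ from $x$ under which no counter exceeds $L/C$, then she wins $G^*$ from $x$.*

**Proof.** We replace each counter by a *register*. This consists of three pebbles $(u,v,d)$ and a *last letter*, which is kept in the state and may be absent. A *witness* for the register is a track from $(u,v)$ that leads $u$ to $d$ and does not begin with the inverse of the last letter. The value of the counter will be the length of a witness.

The game $G^*$ is obtained from $G$ by means of the following routines. They need only finitely many extra pebbles and states.

- **Step**, applied to a pair of pebbles with a last letter. Refuter chooses a letter other than the inverse of the last letter. Both pebbles move along it, and it becomes the last letter. Prover wins if their colours now differ.
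- **Same**$(u,d)$. A fresh pair with no last letter is put on $(u,d)$, and Step is applied to it forever.
- **Audit.** Refuter applies Step to $(u,v)$ until he chooses to stop. Then Same$(u,d)$ is played.
- **Initialize**, played for each register at the start. Refuter chooses two different letters. Pebbles $u$ and $v$ move from the anchor along one letter each, and $d$ is put on $u$. There is no last letter.
- **Test.** Refuter announces "zero" or "nonzero". After "zero", Prover either accepts or calls Same$(u,d)$. After "nonzero", Step is applied to $(u,v)$, and Prover either accepts or calls Audit. If she accepts, play follows the announced branch.
- **Increment.** The register is duplicated, and new pebbles $u',v'$ are put on the anchor. There are two loops.
  - In each round of the first loop, Refuter moves each of $u',v'$ along $C$ letters, and then the duplicate is tested. The loop ends when "zero" is accepted. The states force the two words travelled to be reduced, and remember whether they differ. If they are equal at the end, Prover wins.
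  - A pair $(u'',v'')$ with no last letter is then put on $(u',v')$. In each round of the second loop, Step is applied to it, and then the original register is tested. When "zero" is accepted, the register is reset to $(u',v',u'')$, with no last letter.

If the register represents $t$ and all tests are answered correctly, then each loop has $t+1$ rounds.

*(1)* Refuter remembers, for each register, a witness whose length is the value of the counter. Initially it is the empty word. In Test he says "zero" if the witness is empty, and otherwise plays its first letter. In Audit he plays the rest of it. So whenever Same is called, its two pebbles coincide, and by thickness he can continue forever.

In Increment he plays the two words given by Lemma 6 for $t+1$, and then their track, which becomes the new witness. Thus he never loses inside a routine. Outside the routines he follows his strategy for $G$.

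*(2)* Prover maintains the invariant that each register has $u\ne v$ and has a witness of the correct length. This holds after Initialize. Since the letters act as permutations, Step preserves $u\ne v$.

A pair of distinct vertices survives fewer than $L$ applications of Step. Hence Prover wins Same$(u,d)$ if $u\ne d$, and she wins Audit if the register has no witness. Moreover, a register has at most one witness. Two witnesses would be distinct reduced words of length less than $L$ leading from $u$ to $d$, and this would give a nonempty reduced word of length less than $2L$ fixing $u$.

Consider Test when the witness has length $t$. If Refuter says "zero" and $t>0$, then $u\neq d$ by uniqueness, and Prover wins. Suppose he says "nonzero" and survives the Step with a letter $s$. If the resulting register has no witness, Prover wins by Audit. If it has a witness $w$, then $sw$ was a witness before the Step, so $t>0$ and $|w|=t-1$. Thus either Prover wins or the test is carried out correctly.

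In an Increment from $t$ to $t+1\le L/C$ that Refuter survives, the first loop produces distinct reduced words of length $C(t+1)\le L$. So $u'\ne v'$. The second loop produces a witness of length $t+1$. The invariant is preserved, and Prover can follow her strategy for $G$. ∎

### 5.3 Games as Programs

We use the usual translation of a reachability game into Datalog. There are binary predicates $E_a,E_b,E_c$, and we write $E_{s^{-1}}(u,v)$ for $E_s(v,u)$. There is a unary predicate $\mathrm{Lab}_\lambda$ for each label $\lambda$. For each state $q$ there is a predicate $\mathrm{Win}_q(\bar z)$, with one argument per pebble.

The rules for $\mathrm{Win}_q(\bar z)$ have the following right sides, according to the instruction of $q$ in Definition 6:

1. $E_s(z_i,y),\ \mathrm{Win}_{q'}(\bar z[z_i:=y])$.
2. $\mathrm{Win}_{q'}(\bar z[z_i:=z_j])$.
3. $\mathrm{Lab}_\lambda(z_i),\ \mathrm{Win}_{q_\lambda}(\bar z)$, with one rule for each $\lambda$.
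4. $\mathrm{Win}_{q'}(\bar z)$, with one rule for each $q'$ in the list.
5. $\mathrm{Win}_{q_1}(\bar z),\dots,\mathrm{Win}_{q_r}(\bar z)$, where $q_1,\dots,q_r$ is the list.
6. The empty right side.

To satisfy Definition 3, we add to each right side the atoms $E_a(z_j,y_j)$ for all pebbles $j$, with new variables $y_j$. We call an element $x$ *accepted* if $\mathrm{Win}_{q_0}(x,\dots,x)$ is derivable, where $q_0$ is the initial state.

The database *of* a total graph with $n$ vertices consists of its $n$ label facts and $3n$ edge facts. A graph $K$ is a *clean part* of a database $B$ if two conditions hold for each vertex $u$ of $K$. First, the only label fact about $u$ in $B$ gives its label in $K$. Second, whenever $u\cdot s$ is defined in $K$, the only fact $E_s(u,\cdot)$ in $B$ is $E_s(u,u\cdot s)$.

**Lemma 8**

1. *If Prover wins from $x$ on a total graph, then $x$ is accepted in its database.*
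2. *Let $K$ be a clean part of $B$. If $x\in K$ is accepted, and is not the anchor argument of any $\mathrm{Win}$ fact in $B$, then Prover wins from $x$ on $K$.*

**Proof.** For item 1, if the $\mathrm{Win}$ fact of a position is not derivable, then Refuter can keep the play in such positions forever.

For item 2, we show by induction on derivations that Prover wins from every position in $K$ with anchor $x$ whose $\mathrm{Win}$ fact is derivable. Such a fact is not in $B$, so it comes from a rule. If the instruction is a move that is undefined in $K$, she wins at once. Otherwise, since $K$ is clean, the $\mathrm{Win}$ premises of the rule describe the next position in $K$, a choice for her, or all choices for Refuter. The induction hypothesis applies to them. ∎

## 6 The Rates of Programs

**Theorem 5** *The rates of finite programs are exactly the nonnegative lower semicomputable reals. The rates of arbitrary programs are exactly the nonnegative reals.*

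We need two counting lemmas. The first says that a database with few superfluous facts has a large thick clean part. Call an element $x$ *complete* if the database has a label fact about $x$, and a fact $E_s(x,\cdot)$ for each of the six letters $s$.

**Lemma 9** *Let $B$ have $n$ complete elements and $4n+e$ facts. Then $e\ge0$, and $B$ has at most $e$ $\mathrm{Win}$ facts. Moreover, $B$ has a thick clean part $K$, possibly empty, which consists of all but at most $11e$ of the complete elements, and in which $a$ is undefined at no more than $18e$ vertices.*

**Proof.** The database has $n+e_0$ label facts, and $n+e_s$ facts with predicate $E_s$ for $s=a,b,c$. The numbers $e_0,e_a,e_b,e_c$ are nonnegative. Together with the number of $\mathrm{Win}$ facts they add up to $e$.

Call an element *regular* if it has exactly one label fact and exactly one fact $E_s(x,\cdot)$ for each letter $s$. At most $e_0+2(e_a+e_b+e_c)\le2e$ complete elements are not regular. The label and edge facts among the regular elements form a graph, which is a clean part of $B$.

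A *gap* of a graph is a pair $(u,s)$ with $u\cdot s$ undefined. In our graph, the gaps with letter $s$ give distinct facts $E_s(u,v)$ with $v$ not regular. There are at most $(n+e)-(n-2e)=3e$ such facts. So there are at most $18e$ gaps.

Now repeatedly delete any vertex at which at most two letters are defined. Each deletion removes at least four gaps and creates at most two. So the process stops after at most $9e$ deletions, and leaves a thick clean part with at most $18e$ gaps. ∎

Fix a real $\alpha$ with $0<\alpha<1$. Let $\mu(x,\ell)$ be the number of marked terms in $x,x\cdot a,\dots,x\cdot a^{\ell-1}$, when these are defined. A marked vertex $x$ is *sparse* if, for some $\ell\ge1$ with $\mu(x,\ell)$ defined, either

- (i) $\mu(x,\ell)<\alpha\ell$, or
- (ii) $x\cdot a^\ell$ is undefined and $\mu(x,\ell)<\alpha\ell+1$.

**Lemma 10** *If a graph has $n$ vertices and $a$ is undefined at $h$ of them, then at most $\alpha n+h$ vertices are sparse.*

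**Proof.** The letter $a$ divides the graph into $h$ paths and some cycles. Choose for each sparse vertex an interval that starts there and satisfies (i) or (ii).

On a path, take the interval of the first sparse vertex, then that of the first sparse vertex beyond this interval, and so on. These intervals are disjoint and cover the sparse vertices. Only the last can be of kind (ii). So a path with $m$ vertices has at most $\alpha m+1$ sparse vertices.

On a cycle with $m$ vertices, of which $p$ are sparse, do the same while going round $j$ times. All intervals are of kind (i) and have bounded length, so $jp\le\alpha jm+O(1)$. Letting $j$ grow gives $p\le\alpha m$. ∎

**Proof of Theorem 5.** We have seen that finite programs have lower semicomputable rates. A program without output rules has rate $0$. Any $\rho>0$ can be written as $q(30+\alpha/4)$ with $q>0$ rational and $0<\alpha<1$, and $\alpha$ is lower semicomputable if $\rho$ is. By Lemma 2 it is enough to obtain the rate $30+\alpha/4$ with several output symbols.

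*The program.* Suppose first that $\alpha$ is lower semicomputable. Counter machines recognize all recursively enumerable sets [16], so there is a counter machine $M$ that halts on $(m,\ell)$ exactly when $m<\alpha\ell$.

Define a game with counters $G$ as follows. If the starting vertex $x$ is unmarked, the game enters an infinite loop. Otherwise it sets $m=0$ and $\ell=1$, and repeats these steps with a pebble $z$:

1. Refuter may leave the loop and have $M$ run on $(m,\ell)$.
2. Prover may leave the loop and have $M$ run on $(m+1,\ell)$.
3. Pebble $z$ moves along $a$, counter $\ell$ is incremented, and $m$ is incremented if $z$ is now on a marked vertex.

Prover wins if $M$ halts. At steps 1 and 2 we have $m+1=\mu(x,\ell)$. If $x$ is not sparse, Refuter wins by leaving the loop exactly when $z\cdot a$ is undefined. Indeed, no undefined move is then made, and a halting run of $M$ would establish (i) or (ii).

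Let $P$ be the program of $G^*$, with 121 output symbols added. The symbol $\mathrm{out}_0$ produces the complete elements that are accepted. Each of the other 120 produces all complete elements. Finitely many output rules express this.

*Upper bound.* Let $B$ be any database, with $n$, $e$ and $K$ as in Lemma 9. By Lemmas 7(1) and 8(2), each member of $\mathrm{out}_0(B)$ lies outside $K$, or is the anchor of a $\mathrm{Win}$ fact in $B$, or is sparse in $K$. By Lemma 10,
$$|\mathrm{out}_0(B)|\le 11e+e+(\alpha n+18e)=\alpha n+30e.$$
So the total number of outputs is at most
$$(120+\alpha)n+30e\le(30+\alpha/4)(4n+e).$$

*Lower bound.* Let $0<\beta<\alpha$ and $\ell_0=\lceil1/(\alpha-\beta)\rceil$. Take an $L$-separated graph with $n$ vertices. On an $a$-cycle of length $h$, put $j=\lfloor\beta h\rfloor$, and mark the $i$th vertex exactly when
$$\lfloor(i+1)j/h\rfloor>\lfloor ij/h\rfloor.$$
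Then $\mu(x,\ell)<\beta\ell+1$ for all $x$ and $\ell$. Every cycle is longer than $L$, so at least $(\beta-1/L)n$ vertices are marked.

From a marked vertex, Prover wins $G$ by leaving the loop when $\ell=\ell_0$. If Refuter leaves first, then $m<\beta\ell<\alpha\ell$. If she leaves, then $m+1<\beta\ell_0+1\le\alpha\ell_0$. Only finitely many runs of $M$ can arise, and they all halt. So the counters have a bound independent of $L$.

For large $L$, Lemmas 7(2) and 8(1) show that every marked vertex is accepted. The database of the graph then has $4n$ facts and at least $(120+\beta-1/L)n$ outputs. Letting $L\to\infty$ and then $\beta\to\alpha$ gives $\rho(P)=30+\alpha/4$.

*Arbitrary $\alpha$.* We discard the $\mathrm{Win}$ predicates and use infinitely many rules for $\mathrm{out}_0$. Consider the sequences of labels $\lambda_1,\dots,\lambda_\ell$ that begin with a marked label, contain fewer than $\alpha\ell$ marks, and contain fewer than $\alpha j+1$ marks among their first $j$ terms for each $j\le\ell$. For each such sequence, output every complete element that begins an $E_a$-walk with these labels.

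If such an element lies in $K$, the walk follows $a$ in $K$ for as long as $a$ is defined there, so the element is sparse. This gives the same upper bound. In the marked graphs above, every marked vertex is output by a rule with $\ell=\ell_0$. This gives the same lower bound. ∎

## 7 The Dichotomy Revisited

**Proof of Theorem 2.** Let $\gamma\ge2$ and $\rho=\log_2(\gamma-1)$. By Theorem 5, $\rho$ is the rate of a program $P$. If $\gamma$ is lower semicomputable, then so is $\rho$, and $P$ and $\Gamma_P$ can be taken finite. By Theorem 4, $\Gamma_P$ has exponent $\gamma$. The polynomially bounded bases of [9] have exponent $1$, and Theorem 1 excludes all other values. ∎

**Proof of Theorem 3.** Given a Turing machine, let $\alpha=3/4$ if it halts and $\alpha=1/4$ if it does not. A counter machine $M$ for this $\alpha$ can be computed without knowing which case holds. On input $(m,\ell)$ it halts if $m<\ell/4$, simulates the Turing machine if $\ell/4\le m<3\ell/4$, and runs forever otherwise.

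The construction in Section 6 is effective. It gives a finite program of rate $483/16$ if the Turing machine halts, and $481/16$ if it does not. For a positive integer $j$, apply Lemma 2 with $q=16j/481$, and then Theorem 4. We obtain a finite basis with exponent
$$1+2^{483j/481}\ \text{ if the machine halts},\qquad 1+2^{j}\ \text{ if it does not}.$$
Taking $j=1$ proves item 1. The ratio of the two values tends to infinity with $j$, so an approximation within any fixed factor would also decide halting. This proves item 2. ∎

Thus one can decide on which side of the dichotomy a finite basis lies [2], but on the hard side one cannot even estimate the base of the exponential.

Theorem 2 classifies the exponents of arbitrary bases completely. Theorems 4 and 5 do the same for the finite bases of the form $\Gamma_P$, whose exponents are exactly the lower semicomputable reals $\gamma\ge2$. We have not proved this converse for all finite bases. It remains open whether every finite basis has a learning exponent, and whether that exponent must be lower semicomputable.
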